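\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,float}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\tM}{\widetilde M}
\newcommand{\tG}{\widetilde G}
\newcommand{\tPsi}{\widetilde\Psi}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{Uniform Approximation by Geometry-Preserving Residual Networks:\\ Three Latent Coordinates Suffice on Every Compact Manifold}
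\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual networks whose layers end with a metric projection or a Riemannian exponential map keep every hidden state on a prescribed manifold $M$. If its steps are small, such a network is homotopic to the identity. We ask whether this is the only obstruction to uniform approximation, and prove that it is once the hidden state carries three additional real coordinates. On every compact connected manifold of dimension $d\ge2$, with or without boundary, and for every sufficiently small step size, the uniform closure of these networks is exactly the set of continuous maps homotopic to the identity. The number three depends neither on $M$ nor on $d$. By comparison, neural ODEs and invertible residual networks on a closed manifold need at least $d/2$ additional coordinates. The additional coordinates cannot all be removed. On every closed manifold that is not simply connected, including $\mathrm{SO}(3)$ and the tori, we give an explicit map that is homotopic to the identity and stays a fixed distance away from all networks without them, for every depth and every step size up to the injectivity radius. The positive result rests on a topological fact: in codimension three, one ambient isotopy can make all the tracks of a generic homotopy short.
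\end{abstract}

\section{Introduction}
\label{sec:intro}

Rotations, directions, torsion angles and robot configurations are points of manifolds, and a model that predicts them has to return points of the same manifold. One way to ensure this is to keep the whole computation on the manifold, as in manifold neural ODEs \citep{lou2020} and Riemannian residual networks \citep{katsman2023}. \citet{elamvazhuthi2026} call such models \emph{Intermediate-Augmented Architectures} (IAA). They compare them with \emph{Final-Augmented Architectures} (FAA), which project once, at the output. They show that projected FAAs are universal in the uniform norm and that continuous-time IAAs are universal in $L^2$. They also show that, on a closed manifold, continuous-time IAAs cannot uniformly approximate a map that is not homotopic to the identity. Finite-depth IAAs are left open, and so is the converse of the last statement. We therefore ask: \textit{which continuous maps $M\to M$ can be approximated uniformly by a network that moves along $M$ in small steps?}

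\textbf{Problem formulation.}
Let $M\subset\R^D$ be a compact, connected, smooth embedded manifold of dimension $d\ge 2$, possibly with boundary. As in augmented neural ODEs \citep{dupont2019}, we allow $k\ge0$ unconstrained \emph{latent coordinates}, so the hidden state lies in $M\times\R^k$. The input $x$ enters as $(x,0)$. Each layer moves the state by less than a \emph{step size} $\delta$, and the output is the $M$-component of the last state. Let
\[
\mathcal F_{k,\delta}(M)\subseteq C(M,M)
\]
be the class of maps computed in this way, at any finite depth. We want to describe its uniform closure $\overline{\mathcal F_{k,\delta}(M)}$.

The bound on the steps is what separates an IAA from an FAA, since a single projected layer with an unrestricted step is already an FAA. On a convex set the bound is harmless. One contracts the set into a tiny ball, applies a rescaled copy of the target, and expands again. A closed manifold cannot be contracted, so the target has to be reached along a homotopy. Following the homotopy directly also fails, because two inputs whose states collide on the way can never be separated again. General position removes the collisions if $k=d+2$, which more than doubles the dimension of the state.

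\paragraph{Contributions.} We show that the cost of keeping the hidden states on $M$ is bounded by an absolute constant, and that it is not zero.

\noindent\textbf{(1) Three latent coordinates suffice.}
For $k\ge3$ and all small $\delta$, the class $\overline{\mathcal F_{k,\delta}(M)}$ consists exactly of the continuous maps homotopic to the identity (Theorem~\ref{thm:main}). The target need not be smooth or invertible. Networks with invertible layers need $k\ge d/2$ for the same conclusion on a closed manifold (Proposition~\ref{prop:invertible}). Thus the neural ODE limit does not capture the approximation power of finite-depth IAAs.

\noindent\textbf{(2) Data of codimension three.}
More generally, in a state space of dimension at least five, homotopy is the only obstruction on every compact input set of codimension at least three (Theorem~\ref{thm:codim}). If the data already have this codimension in $M$, no latent coordinates are needed.

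\noindent\textbf{(3) A second obstruction without latent coordinates.}
If $M$ is closed and not simply connected, then some map homotopic to the identity lies outside $\overline{\mathcal F_{0,\delta}(M)}$ for every $\delta\le\inj(M)$ (Theorem~\ref{thm:obstruction}). On these manifolds the least number of latent coordinates is therefore $1$, $2$ or $3$. We do not determine which.

\paragraph{Related work and comparison.}
Approximation theorems for neural ODEs \citep{chen2018} on manifolds cover flow maps \citep{elamvazhuthi2023} and, in $L^2$, measurable maps \citep{elamvazhuthi2026}. Homotopy obstructions for other geometric networks appear in \citet{kratsios2022}. In Euclidean space, smooth invertible maps can be written as compositions of near-identity maps \citep{bartlett2018} or approximated by compositions of autonomous flows \citep{rouhvarzi2025}. Uniform results for more general self-maps of $\R^d$ use a state of dimension about $2d$ \citep{zhang2020,hwang2023,zhou2026}. Topological lower bounds for narrow networks are given by \citet{hwang2023} and \citet{chu2026}. They concern layers that are limits of injective maps. Here we restrict the dimension of the state and the length of each step, while the residual branches may be wide. Table~\ref{tab:lit} summarizes the comparison.

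Our main tool is the cell-like approximation theorem of \citet{edwards1980}. The observation that each further crossing between the tracks of a homotopy costs a dimension is the mechanism behind engulfing \citep{stallings1962}. To our knowledge, their combination in Proposition~\ref{prop:shrink} and the three theorems above are new.

\begin{table}[H]
\centering\small
\caption{Approximation of maps $M\to M$ by geometry-preserving architectures.}
\label{tab:lit}
\begin{tabularx}{\textwidth}{llYY}
\toprule
\textbf{Model} & \textbf{Latent} & \textbf{Guarantee} & \textbf{Source}\\
\midrule
Projected FAA & -- & Uniform, all continuous maps & \citet[Thm.~3.1]{elamvazhuthi2026}\\
Projected neural ODE & $k=0$ & $L^2$, all measurable maps & \citet[Cor.~2.4]{elamvazhuthi2026}\\
Invertible IAA & $k<d/2$ & Misses a map homotopic to $\id$ ($M$ closed) & Proposition~\ref{prop:invertible}\\
Finite-depth IAA & $k=0$ & Misses a map homotopic to $\id$ ($M$ closed, $\pi_1(M)\ne1$) & Theorem~\ref{thm:obstruction}\\
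Finite-depth IAA & $k\ge3$ & Uniform, exactly the maps homotopic to $\id$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Notation.}
We write $X=M\times\R^k\subset\R^{D+k}$ for the state space, $n=d+k$ for its dimension, and $d_X$ for its geodesic distance. A closed manifold is a compact manifold without boundary. We set $\varrho(M)=\inj(M)$, the injectivity radius, if $M$ is closed, and $\varrho(M)=\operatorname{reach}(M)$ otherwise. In both cases $\varrho(M)>0$. The dimension of a compact set is its covering dimension, and $B_r$ is the closed ball of radius $r$ about the origin of $\R^d$.

\section{Intermediate Augmented Architectures with Latent Coordinates}
\label{sec:latent}

\textbf{Projected and exponential IAAs.}
We use the two layer types of \citet{elamvazhuthi2026} on the state space $X$, with the time step absorbed into the residual branch:
\begin{align}
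x^{\ell}&=P_X\bigl(x^{\ell-1}+f_{\theta_\ell}(x^{\ell-1})\bigr),\label{eq:proj}\\
x^{\ell}&=\exp_{x^{\ell-1}}\bigl(P_{T_{x^{\ell-1}}X}\,f_{\theta_\ell}(x^{\ell-1})\bigr),\qquad \ell=1,\dots,L.\label{eq:exp}
\end{align}
Here $P_X$ is the metric projection, which is evaluated only where it is single-valued, and $P_{T_xX}$ is the orthogonal projection onto the tangent space. The update \eqref{eq:exp} is used only when $M$ is closed. For a bi-invariant metric on a matrix group it is the usual Lie algebra update. All results below hold for each of the two types.

An IAA has \emph{step size} $\delta$ on a compact set $K\subset X$ if $d_X(x^\ell,x^{\ell-1})<\delta$ for all $\ell$ and all $x^0\in K$. The class $\mathcal F_{k,\delta}(M)$ corresponds to $K=M\times\{0\}$. We need only the classical approximation property of the residual branches.

\begin{assumption}
\label{ass:dense}
The maps $f_\theta:\R^{D+k}\to\R^{D+k}$ are continuous, and they approximate every continuous map uniformly on compact sets.
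\end{assumption}

Under this assumption, the hidden states are subject to just two restrictions. They move slowly, and they cannot separate after they have met.

\begin{definition}
A \emph{$\delta$-chain} on a compact set $K\subset X$ is a sequence of continuous maps $G_0,\dots,G_L:K\to X$, where $G_0$ is the inclusion, such that for all $\ell\geq1$ and $x,y\in K$,
\[
d_X\bigl(G_\ell(x),G_{\ell-1}(x)\bigr)<\delta,
\qquad
G_{\ell-1}(x)=G_{\ell-1}(y)\ \Longrightarrow\ G_\ell(x)=G_\ell(y).
\]
\end{definition}

\begin{lemma}
\label{lem:chains}
Let $0<\delta\le\varrho(M)$. The hidden states of an IAA with step size $\delta$ on $K$ form a $\delta$-chain. Conversely, the last map of a $\delta$-chain is a uniform limit on $K$ of IAAs with step size $\delta$.
\end{lemma}

The proof is in Appendix~\ref{app:chains}. We can now state the general approximation theorem. It requires no regularity of the input set.

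\begin{theorem}
\label{thm:codim}
Let $n=\dim X\ge5$, let $K\subset X$ be compact with $\dim K\le n-3$, and let $0<\delta\le\varrho(M)$. A continuous map $F:K\to X$ is a uniform limit of IAAs with step size $\delta$ on $K$ if and only if it is homotopic to the inclusion.
\end{theorem}

The main ingredient concerns the \emph{tracks} $H(\{x\}\times[0,1])$ of a homotopy $H$. We write $H_t=H(\cdot,t)$.

\begin{proposition}
\label{prop:shrink}
Let $Z$ be a smooth manifold without boundary of dimension $n\ge5$, with any metric that induces its topology. Let $O\subset Z$ be open, and let $P\subset O$ be a compact set that is a finite union of smooth submanifolds of dimension at most $n-3$. There is a residual set of maps $H\in C^\infty(O\times\R,Z)$ with the following property. For every $\delta>0$ there is a compactly supported isotopy $(h_s)_{s\in[0,1]}$ of $Z$ through homeomorphisms, with $h_0=\id$, such that
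\[
\diam h_1\bigl(H(\{x\}\times[0,1])\bigr)<\delta\qquad\text{for all }x\in P.
\]
\end{proposition}

\paragraph{Proof sketch.}
A small first step pushes $K$ into a polyhedron $P$ of dimension at most $n-3$. Take a generic homotopy $H$ from the inclusion to the target. Its tracks may intersect, but a dimension count shows that they never form a cycle and that at most $n-2$ of them are joined together. The tracks therefore fall into disjoint finite trees. We check that collapsing each tree to a point satisfies the hypotheses of Edwards' theorem, so the collapse is a limit of homeomorphisms. This gives Proposition~\ref{prop:shrink}.

The network then works in three phases. It first follows the isotopy $h_s$, after which the state $h_1H_0(x)$ is within $\delta$ of $h_1H_1(x)$. Next, one small and generally non-invertible layer sends the first point to the second. Finally, the network follows the isotopy backwards and arrives at $H_1(x)$. The intermediate maps $H_t$ are never visited, so their collisions do no harm. The complete proofs are in Appendices~\ref{app:shrink} and~\ref{app:codim}.

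\medskip
The input set $M\times\{0\}$ has codimension $k$ in $X$. This gives our main result.

\begin{theorem}
\label{thm:main}
Let $M\subset\R^D$ be a compact, connected, smooth embedded manifold of dimension $d\ge2$, possibly with boundary. For every $k\ge3$ and every $0<\delta\le\varrho(M)$,
\[
\overline{\mathcal F_{k,\delta}(M)}=\{\Psi\in C(M,M):\ \Psi\text{ is homotopic to the identity}\}.
\]
\end{theorem}

In particular, neither a smaller step size nor a fourth latent coordinate changes the closure. The non-invertible layer is essential, as the next statement shows.

\begin{proposition}
\label{prop:invertible}
Let $M$ be closed and let $k<d/2$. Then some continuous $\Psi:M\to M$ that is homotopic to the identity is not a uniform limit of $M$-components of injective continuous maps $M\to M\times\R^k$.
\end{proposition}

This applies to neural ODEs on $M\times\R^k$ and to IAAs with invertible layers. Hence, for $d\ge7$, three latent coordinates suffice for residual networks with arbitrarily small steps and do not suffice for neural ODEs. There is no conflict with the convergence of Euler schemes, because a small step does not bound the Lipschitz constant of the residual branch. The proof, in Appendix~\ref{app:invertible}, applies the Borsuk--Ulam theorem to the double cover of a projective space. Projective spaces are used for width lower bounds by \citet{chu2026}. We include the proposition for comparison and do not claim its method as new.

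\section{Intermediate Augmented Architectures without Latent Coordinates}
\label{sec:nolatent}

We now take $k=0$, so that the state space is $M$ itself. A homeomorphism that is isotopic to the identity is a composition of small homeomorphisms. One might expect a map that is homotopic to the identity to be, at least approximately, a composition of small maps. This is false.

\begin{theorem}
\label{thm:obstruction}
Let $M$ be closed and connected, with $d\ge2$ and $\pi_1(M)\ne1$. There are a continuous map $\Psi:M\to M$ and a number $\varepsilon>0$ such that $\Psi$ is homotopic to the identity, equals the identity outside a coordinate ball, and satisfies
\[
\sup_{x\in M}d_M\bigl(\Phi(x),\Psi(x)\bigr)>\varepsilon
\qquad\text{for all }\Phi\in\mathcal F_{0,\delta}(M)\text{ and all }\delta\le\inj(M).
\]
\end{theorem}

The theorem covers $\mathrm{SO}(m)$ for $m\ge3$, the tori, the real projective spaces, and all closed surfaces other than $S^2$. On $\mathrm{SO}(3)$ it applies to every network whose layers rotate by angles less than $\pi$.

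\paragraph{Proof sketch.}
The map $\Psi$ pulls a thin finger out of $M$, leads it around a non-contractible loop, and flattens its tip into a doubled disk that covers the foot of the finger. A network that approximates $\Psi$ must, at some layer, merge the rim of this disk with the sheet of $M$ beneath it. A degree count shows that the rim must also cross that sheet during the same layer. A cup product shows that both events happen to one pair of inputs. In the universal cover they involve two different lifts of the sheet, which are too far apart for one step. The proof is in Appendix~\ref{app:obstruction}.

\section{Conclusion}

With three latent coordinates, IAAs with small steps approximate uniformly every map that homotopy allows, on every compact connected manifold of dimension at least two. Without latent coordinates they fail to do so on every closed manifold that is not simply connected. With invertible layers, the number required grows linearly with the dimension. Three questions remain open. We do not know whether one or two latent coordinates always suffice, or whether Theorem~\ref{thm:obstruction} extends to simply connected closed manifolds. Our proof also gives no bound on the depth or on the size of the residual branches.

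\subsubsection*{Broader Impact Statement}
This paper is a mathematical analysis of existing architectures and involves no data or deployed systems.

\appendix

\section{Results from Topology}
\label{app:facts}

Besides textbook differential and algebraic topology, we use the following five results. Spaces of smooth maps carry the Whitney $C^\infty$ topology, in which residual sets are dense.

\begin{enumerate}
\item[(T1)] \textbf{Multijet transversality} \citep[Theorem~II.4.13]{gg1973}. Let $N$ and $Z$ be smooth manifolds without boundary, and let $N^{(e)}$ be the space of $e$-tuples of distinct points of $N$. Let $W$ be a submanifold of $N^{(e)}\times Z^e$. For a residual set of $H\in C^\infty(N,Z)$, the map $(p_i)\mapsto\bigl((p_i),(H(p_i))\bigr)$ is transverse to $W$. In particular, it misses $W$ if $\dim W<e\dim Z$.

\item[(T2)] \textbf{Dimension of separable metric spaces} \citep[\S\S1.5, 1.9, 1.12]{engelking1978}. (a) If $\dim K\le m$, every continuous map from a closed subset of $K$ to $S^m$ extends over $K$. (b) A closed continuous surjection whose fibers have at most $j$ points raises dimension by at most $j-1$. (c) A union of two finite-dimensional subspaces is finite-dimensional.
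\end{enumerate}

In the next two statements, $N$ is a manifold without boundary, $(V,\rho)$ is a metric space, and $q:N\to V$ is a proper continuous surjection whose fibers are homeomorphic to contractible finite polyhedra. Such a map is cell-like. We write $\mathbb D$ for the closed $2$-disk. The space $V$ has the \emph{disjoint disks property} if any two continuous maps $\mathbb D\to V$ can be uniformly approximated by maps with disjoint images.

\begin{enumerate}
\item[(T3)] \textbf{Approximate lifting} \citep[\S16]{daverman1986}. Every continuous map $\mathbb D\to V$ is a uniform limit of maps $q\circ a$ with $a:\mathbb D\to N$ continuous.

\item[(T4)] \textbf{Cell-like approximation} (\citealp{edwards1980}; \citealp[\S24]{daverman1986}). Suppose that $\dim N\ge5$, and that $V$ is finite-dimensional and has the disjoint disks property. Then for every continuous $\mu:V\to(0,\infty)$ there is a homeomorphism $\varphi:N\to V$ with $\rho(\varphi(z),q(z))<\mu(q(z))$ for all $z\in N$.

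\item[(T5)] \textbf{Local contractibility} \citep[Theorem~5.1]{edwardskirby1971}. Let $Y$ be a topological manifold without boundary, with a metric, and let $C\subset Y$ be compact. There is $\eta>0$ such that every homeomorphism of $Y$ that is supported in $C$ and moves points by less than $\eta$ is joined to the identity by a compactly supported isotopy.
\end{enumerate}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:chains}}
\label{app:chains}

\begin{proof}
The metric projection is continuous on the set where it is single-valued. Hence each hidden state of an IAA is a continuous function of the previous one, which proves the first claim.

Conversely, let $(G_\ell)$ be a $\delta$-chain and put $K_\ell=G_\ell(K)$. Since $K$ is compact, $G_{\ell-1}:K\to K_{\ell-1}$ is a quotient map. So $G_\ell=g_\ell\circ G_{\ell-1}$ for a continuous map $g_\ell:K_{\ell-1}\to X$ that moves points by less than $\delta$. For layers of type \eqref{eq:proj}, set
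\[
\Lambda(x,\xi)=P_X(x+\xi),\qquad \xi_\ell(x)=g_\ell(x)-x.
\]
For layers of type \eqref{eq:exp}, we have $\delta\le\inj(M)=\inj(X)$, and we set
\[
\Lambda(x,\xi)=\exp_x(P_{T_xX}\xi),\qquad \xi_\ell(x)=\log_x g_\ell(x).
\]
In both cases $\xi_\ell$ is continuous on $K_{\ell-1}$ and $\Lambda(x,\xi_\ell(x))=g_\ell(x)$. Moreover, $\Lambda$ is defined and continuous on a neighborhood of the graph of $\xi_\ell$ in $X\times\R^{D+k}$. In the first case this uses that $X$ has positive reach.

Extend $\xi_\ell$ continuously to $\R^{D+k}$. By Assumption~\ref{ass:dense}, choose residual branches that converge to $\xi_\ell$ uniformly on a compact neighborhood of $K_{\ell-1}$. By induction on $\ell$, the $\ell$-th hidden state of the resulting IAAs is eventually well defined and converges to $G_\ell$ uniformly on $K$. The strict bounds on the steps persist, because $K$ is compact.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:shrink}}
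\label{app:shrink}

We call the submanifolds that make up $P$ its \emph{strata}. For $x\in P$, let $T_x=H(\{x\}\times[0,1])$ be its track. A \emph{cluster} is a class of the equivalence relation on $P$ generated by the condition $T_x\cap T_y\neq\varnothing$. The first lemma describes the clusters of a generic homotopy.

\begin{lemma}
\label{lem:trees}
For a residual set of $H\in C^\infty(O\times\R,Z)$, every cluster has at most $n-2$ elements, and the union of its tracks is homeomorphic to a finite tree.
\end{lemma}

\begin{proof}
Let $\Gamma_H$ be the bipartite multigraph with vertex set $P\sqcup Z$ and edge set $P\times[0,1]$, in which the edge $(x,t)$ joins $x\in P$ to $H(x,t)\in Z$. Two points of $P$ lie in the same cluster exactly when they lie in the same component of $\Gamma_H$.

Fix a finite bipartite multigraph without isolated vertices. Suppose it has $r$ vertices on the $P$-side, $s$ vertices on the $Z$-side, and $e$ edges, and let its $i$-th edge join the vertices $a(i)$ and $b(i)$. Choose strata $\sigma_1,\dots,\sigma_r$. The tuples
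\[
\Bigl(\bigl(x_{a(i)},t_i\bigr)_{i\le e},\ \bigl(z_{b(i)}\bigr)_{i\le e}\Bigr),
\qquad x_a\in\sigma_a,\quad t_i\in\R,\quad z_b\in Z,
\]
for which the points $(x_{a(i)},t_i)$ are distinct form a submanifold $W$ of $(O\times\R)^{(e)}\times Z^e$. Its dimension is at most $r(n-3)+e+sn$. A copy of the multigraph in $\Gamma_H$ gives a point of one of these submanifolds in the image of the map in (T1). So, for a residual set of $H$, there is no such copy provided that
\begin{equation}
\label{eq:count}
(e-s)n-e-r(n-3)>0 .
\end{equation}
We apply this to two countable families of multigraphs.

\emph{Cycles.} Here $s=r\ge1$ and $e=2r$. The left side of \eqref{eq:count} equals $r$, which is positive.

\emph{Trees with $r=n-1$ in which every $Z$-vertex has degree at least two.} Here $e=r+s-1$ and $e\ge2s$. Hence $s\le r-1$ and $e\le2r-2$. The left side of \eqref{eq:count} equals $3r-n-e\ge r-n+2=1$.

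For a residual set of $H$, the graph $\Gamma_H$ therefore contains neither a cycle nor a tree of this kind. A cluster with at least $n-1$ elements would contain such a tree. Indeed, start from one element and repeatedly add an element whose track meets an earlier track, together with the meeting point and the edges to it. This proves the first claim.

Since $\Gamma_H$ has no double edge, $t\mapsto H(x,t)$ is injective on $[0,1]$, so each track is an arc. Order the tracks of a cluster so that each one after the first meets the union of its predecessors. It meets that union in exactly one point, because two points would give a cycle in $\Gamma_H$. By induction the union is a finite tree.
\end{proof}

Fix such an $H$, and let $E=H(P\times[0,1])$. This compact set is partitioned into the trees of Lemma~\ref{lem:trees}. Let $q:Z\to Y$ be the quotient map that collapses each of these trees to a point.

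\begin{lemma}
\label{lem:quotient}
The space $Y$ is locally compact, separable, metrizable and finite-dimensional, and $q$ is proper. Every open subset of $Y$ has the disjoint disks property.
\end{lemma}

\begin{proof}
Two points $z,z'\in E$ lie in the same tree if and only if there are $x_1,\dots,x_{n-2}\in P$, not necessarily distinct, with
\[
z\in T_{x_1},\qquad T_{x_i}\cap T_{x_{i+1}}\ne\varnothing\quad(1\le i<n-2),\qquad z'\in T_{x_{n-2}}.
\]
These are closed conditions on a compact set of parameters. So such pairs $(z,z')$ form a compact subset of $E\times E$, and $q^{-1}(q(A))$ is closed for every closed $A\subset Z$. Thus $q$ is a closed map with compact fibers. It follows that $q$ is proper and that $Y$ is locally compact, separable and metrizable.

The map $q\circ H_0:P\to q(E)$ is a closed surjection whose fibers are the clusters. By (T2)(b), $q(E)$ is finite-dimensional. Its complement in $Y$ is homeomorphic to $Z\setminus E$. By (T2)(c), $Y$ is finite-dimensional.

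Let $V\subset Y$ be open, and let two maps $\mathbb D\to V$ be given. By (T3) and smooth approximation, we may assume that they are $q\circ a$ and $q\circ b$, where $a$ and $b$ are smooth maps from a neighborhood of $\mathbb D$ to $q^{-1}(V)$. Perturb $a$ so that it is transverse to $H|_{\sigma\times\R}$ for every stratum $\sigma$. The solutions $(w,x,t)$ of $a(w)=H(x,t)$ with $x\in\sigma$ then form a manifold of dimension at most
\[
2+(n-3)+1-n=0 .
\]
So $a(\mathbb D)$ meets only countably many tracks. Since clusters are finite, $q^{-1}(q(a(\mathbb D)))$ is the union of $a(\mathbb D)$ and countably many tracks. Now perturb $b$ so that it is transverse to $a$ and to each of these countably many smooth curves. As $2+2<n$, the set $b(\mathbb D)$ misses all of them. Hence $q(a(\mathbb D))$ and $q(b(\mathbb D))$ are disjoint.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shrink}]
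Fix a metric $\rho$ on $Y$ and an open set $V\supset q(E)$ with compact closure. By Lemmas~\ref{lem:trees} and~\ref{lem:quotient}, (T4) applies to $q:q^{-1}(V)\to V$. For $\tau>0$, apply it with
\[
\mu(y)=\min\{\tau,\ \rho(y,Y\setminus V)\},
\]
where the distance to the empty set is infinite. Extend the resulting homeomorphism by $q$ outside $q^{-1}(V)$, where $q$ is injective. The extension $\varphi_\tau:Z\to Y$ is bijective. It is continuous by the choice of $\mu$, and it is proper because it equals $q$ outside a compact set. So $\varphi_\tau$ is a homeomorphism, and $\rho(\varphi_\tau(z),q(z))<\tau$ for all $z$. In particular, $Y$ is a topological manifold.

Let $\eta$ be given by (T5) for $C=\overline V$, and put $\psi=\varphi_{\eta/2}$. The map $\psi^{-1}$ is uniformly continuous on $\overline V$. Choose $0<\tau\le\eta/2$ such that $\psi^{-1}$ sends subsets of $\overline V$ of diameter at most $2\tau$ to sets of diameter less than $\delta$.

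The homeomorphism $\varphi_\tau\circ\psi^{-1}$ of $Y$ is supported in $\overline V$ and moves points by less than $\eta$. By (T5), it is joined to the identity by a compactly supported isotopy. Conjugating by $\psi$ gives a compactly supported isotopy $(h_s)$ of $Z$ from $h_0=\id$ to $h_1=\psi^{-1}\circ\varphi_\tau$. Since $q(T_x)$ is a single point, $\varphi_\tau(T_x)$ is a subset of $V$ of diameter at most $2\tau$. Therefore $\diam h_1(T_x)<\delta$ for every $x\in P$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:codim} and~\ref{thm:main}}
\label{app:codim}

\begin{proof}[Proof of Theorem~\ref{thm:codim}]
Two continuous maps into $X$ at pointwise distance less than $\varrho(M)$ are homotopic. If $M$ is closed, join them by minimizing geodesics. Otherwise, join them by straight segments and project onto $X$. Hence the last map of a $\delta$-chain is homotopic to the inclusion, and so is every uniform limit of such maps. This proves necessity.

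For sufficiency, let $F$ be homotopic to the inclusion and let $\varepsilon>0$. By Lemma~\ref{lem:chains}, it is enough to construct a $\delta$-chain whose last map is within $\varepsilon$ of $F$. Let $Z=X\setminus\partial X$, with the metric $d_X$.

\emph{Step 1: leaving the boundary.} Pushing inward along a collar gives an embedding $c:X\to Z$ that moves points by less than $\min\{\delta,\varepsilon/2\}$. The map $cFc^{-1}:c(K)\to Z$ is homotopic in $Z$ to the inclusion. Suppose a $\delta$-chain on $c(K)$ ends within $\varepsilon/2$ of this map. Composing its terms with $c$, and putting the inclusion of $K$ in front, gives the required chain on $K$. We may therefore assume that $K$ and the homotopy lie in $Z$.

\emph{Step 2: smoothing the homotopy.} We may take the homotopy to be stationary for $t\le1/2$. Together with the projection $Z\times[0,1/2]\to Z$, it defines a continuous map on a closed subset of $Z\times[0,1]$. This map extends to a neighborhood, because $Z$ is an absolute neighborhood retract. So there are an open set $O\supset K$ and a continuous map $H:O\times[0,1]\to Z$ such that $H_t$ is the inclusion for $t\le1/2$ and $H_1|_K=F$. Extend $H$ to $O\times\R$ by making it constant in $t$ outside $[0,1]$. By relative smooth approximation, replace it with a smooth map for which $H_0$ is the inclusion and $d_X(H_1,F)<\varepsilon$ on $K$.

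\emph{Step 3: pushing $K$ into a polyhedron.} Take a smooth triangulation of $Z$ \citep{whitehead1940} that is fine near $K$. Let $Q$ be the finite complex formed by the simplices that meet $K$ and their faces, and let $P$ be its $(n-3)$-skeleton. We construct a continuous map $r:K\to P$, starting from the inclusion $K\to Q$.

Suppose that $r$ maps $K$ into the $m$-skeleton, where $m>n-3$. Then $\dim K\le m-1$. For each $m$-simplex $\sigma$, (T2)(a) extends $r:r^{-1}(\partial\sigma)\to\partial\sigma$ to a map $r^{-1}(\sigma)\to\partial\sigma$. Replacing $r$ by these extensions gives a continuous map into the $(m-1)$-skeleton. After finitely many steps we obtain $r:K\to P$, and $r(x)$ lies in the smallest simplex that contains $x$. If the triangulation is fine enough, then $P\subset O$ and
\begin{equation}
\label{eq:close}
d_X\bigl(H_0r(x),x\bigr)<\delta,\qquad d_X\bigl(H_1r(x),F(x)\bigr)<\varepsilon\qquad(x\in K).
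\end{equation}

\emph{Step 4: shrinking the tracks.} The open simplices of $P$ are smooth submanifolds of dimension at most $n-3$. Replace $H$ by a map from the residual set of Proposition~\ref{prop:shrink}, so close to it that \eqref{eq:close} still holds and $H_0$ is injective on $P$. Injectivity holds as soon as $H_0$ is $C^1$-close to the inclusion on a compact neighborhood of $P$. Let $(h_s)$ be the isotopy given by the proposition. It is compactly supported, so there are $0=s_0<\dots<s_N=1$ with $d_X(h_{s_i}(z),h_{s_{i-1}}(z))<\delta$ for all $i$ and $z$.

\emph{Step 5: the chain.} Consider the inclusion of $K$ followed by the maps
\[
h_{s_0}H_0r,\ \ h_{s_1}H_0r,\ \ \dots,\ \ h_{s_N}H_0r,\qquad
h_{s_N}H_1r,\ \ \dots,\ \ h_{s_1}H_1r,\ \ h_{s_0}H_1r .
\]
The first step is shorter than $\delta$ by \eqref{eq:close}, and it starts from an injective map. Within each of the two groups, consecutive maps differ by a homeomorphism that moves points by less than $\delta$. The step between the groups is shorter than $\delta$, because $h_1H_0r(x)$ and $h_1H_1r(x)$ both lie in $h_1(T_{r(x)})$. Moreover, $h_1H_0$ is injective on $P$, so
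\[
h_1H_0r(x)=h_1H_0r(y)\ \Longrightarrow\ r(x)=r(y)\ \Longrightarrow\ h_1H_1r(x)=h_1H_1r(y).
\]
The sequence is therefore a $\delta$-chain. Its last map is $H_1r$, which is within $\varepsilon$ of $F$ by \eqref{eq:close}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $n=d+k\ge5$, and $K=M\times\{0\}$ has dimension $d\le n-3$. If $\Psi$ is homotopic to the identity, apply Theorem~\ref{thm:codim} to $F(x,0)=(\Psi(x),0)$ and take $M$-components. Conversely, the $M$-component of the last map of a $\delta$-chain on $K$ is homotopic to the identity, and this property passes to uniform limits.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:invertible}}
\label{app:invertible}

\begin{proof}
Since $d\ge2k+1$, the projective space $\R P^k$ embeds in $\R^d$. The pullback of its normal bundle to $S^k$ is stably trivial and has rank $d-k>k$, so it is trivial. The double cover of a tubular neighborhood therefore gives a local diffeomorphism
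\[
\psi:S^k\times\R^{d-k}\to\R^d,\qquad \psi(s,0)=\psi(-s,0).
\]
Its domain is diffeomorphic to an open subset of $\R^d$. After rescaling, we may place both the domain and the image in the interior of a closed coordinate ball of $M$. By the Tietze theorem, some continuous self-map of this ball equals $\psi$ near $S^k\times\{0\}$ and equals the identity on the boundary. Extend it by the identity to a map $\Psi:M\to M$, which is homotopic to the identity.

For small $\tau>0$, the local inverses of $\psi$ give a continuous map $p:S^k\times B_1\to M$ with $p(s,z)$ close to $(s,0)$ and
\[
\Psi(p(s,z))=\psi(s,0)+\tau z .
\]
In particular, $p(s,z)\ne p(-s,-z)$. Suppose that $G:M\to M\times\R^k$ is continuous and injective, and that its $M$-component is sufficiently close to $\Psi$. In coordinates, set
\[
\Theta(s,z)=G(p(s,z))-G(p(-s,-z))\in\R^d\times\R^k .
\]
This map is odd and has no zero, and its $\R^d$-component is within $\tau$ of $2\tau z$. For $t\in[0,1]$ and $\|z\|=1$, define
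\[
\Theta(ts,z)=t\,\Theta(s,z)+(1-t)(2\tau z,0).
\]
The $\R^d$-component is again within $\tau$ of $2\tau z$, so it is nonzero. Now $\Theta$ is an odd map without zeros on the boundary of the product of the unit balls of $\R^{k+1}$ and $\R^d$. This boundary is a sphere of dimension $d+k$, and $\Theta$ takes values in $\R^{d+k}$. This contradicts the Borsuk--Ulam theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:obstruction}}
\label{app:obstruction}

All homology, cohomology and degrees in this proof have coefficients in $\Z/2$. Let $\tM$ be the universal cover of $M$, with its lifted distance $\tilde d$. Let $\Delta\subset\tM\times\tM$ be the diagonal, and let
\[
u\in H^d\bigl(\tM\times\tM,\ (\tM\times\tM)\setminus\Delta\bigr)
\]
be its Thom class. For a continuous map $G$ from a closed $d$-ball $A$ to $\tM$ and a point $p\notin G(\partial A)$, the degree $\deg(G,A,p)$ is the value of $(p,G)^*u$ on $[A,\partial A]$.

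\begin{proof}
\emph{Step 1: the target.} Identify one lift of a closed coordinate ball of $M$ with $B_5\subset\R^d$. Its translates under the deck group are pairwise disjoint. Fix a deck transformation $\gamma\ne1$ and a unit vector $s_0\in\R^d$. Since $d\ge2$, there is a path $c:[0,1]\to\tM$ from $0$ to $\gamma(0)$ that avoids the orbit of the point $3s_0$. For $\|s\|=1$ define
\[
\tPsi(rs)=
\begin{cases}
\gamma(12rs), & 0\le r\le\frac14,\\[2pt]
\gamma\bigl((6-12r)s\bigr), & \frac14\le r\le\frac12,\\[2pt]
c(3-4r), & \frac12\le r\le\frac34,\\[2pt]
(4r-3)s, & \frac34\le r\le1.
\end{cases}
\]
Extend $\tPsi$ equivariantly to the translates of $B_1$, and by the identity elsewhere. It descends to a continuous map $\Psi:M\to M$.

On $B_1$, both $\tPsi$ and the inclusion factor through the contractible space obtained by joining the centers of $B_1$ and $\gamma B_3$ with an interval. The two factorizations agree on $\partial B_1$. So the maps are homotopic relative to $\partial B_1$, and $\Psi$ is homotopic to the identity. Note that
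\[
\tPsi(s/4)=\gamma(3s)\qquad\text{for }\|s\|=1 .
\]

Put $A=\gamma(3s_0+B_1)$. Choose $0<\varepsilon<\inj(M)$ so small that:
\begin{enumerate}
\item[(i)] $\tilde d(\gamma B_3,B_5)>2\varepsilon$;
\item[(ii)] $\tilde d\bigl(\gamma(3s),\gamma(3s+z)\bigr)>2\varepsilon$ whenever $\|s\|=\|z\|=1$;
\item[(iii)] if $\tilde d\bigl(\tPsi(x),\gamma(3s_0)\bigr)\le2\varepsilon$, then $x\in B_1\cup\inte A$.
\end{enumerate}
To see that (iii) can be arranged, recall that $\tPsi$ is the identity outside the translates of $B_1$. For $\gamma'\ne1$, it maps $\gamma'B_1$ into $\gamma'\bigl(B_1\cup c([0,1])\cup\gamma B_3\bigr)$. These sets form a locally finite family of compact sets, and none of them contains $\gamma(3s_0)$.

\emph{Step 2: lifting a chain.} Suppose that $\delta\le\inj(M)$ and that $G_0,\dots,G_L$ is a $\delta$-chain on $M$ with $d_M(G_L,\Psi)\le\varepsilon$ everywhere. By Lemma~\ref{lem:chains}, it suffices to derive a contradiction.

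Join consecutive maps by minimizing geodesics, and lift the resulting homotopy to maps $\tG_t:\tM\to\tM$, $t\in[0,L]$, with $\tG_0=\id$. These maps commute with deck transformations. They move points a bounded distance, so they are properly homotopic to the identity and have degree $1$. Also $\tG_L=\zeta\circ\Psi'$, where $\zeta$ is a deck transformation and $\tilde d(\Psi',\tPsi)\le\varepsilon$.

If $\tG_{\ell-1}(x)=\tG_{\ell-1}(y)$, then the two geodesics used in step $\ell$ coincide, and so $\tG_\ell(x)=\tG_\ell(y)$. Hence, for every integer $\ell\in[0,L]$,
\begin{equation}
\label{eq:merge}
\tG_\ell(x)=\tG_\ell(y)\ \Longrightarrow\ \tilde d\bigl(\tPsi(x),\tPsi(y)\bigr)\le2\varepsilon .
\end{equation}

\emph{Step 3: two degrees.} Let $p_\ell=\tG_\ell(s_0/4)$. By \eqref{eq:merge} and (iii), the set $\tG_\ell^{-1}(p_\ell)$ lies in $B_1\cup\inte A$. So the degrees
\[
\lambda_\ell=\deg(\tG_\ell,B_3,p_\ell),\qquad m_\ell=\deg(\tG_\ell,A,p_\ell)
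\]
are defined. The balls $B_3$ and $A$ are disjoint and $\tG_\ell$ has degree $1$, so
\begin{equation}
\label{eq:sum}
\lambda_\ell+m_\ell=1 .
\end{equation}
We have $m_0=0$, since $s_0/4\notin A$. By (ii), we may deform $\Psi'$ to $\tPsi$ along short geodesics when computing $m_L$. As $\tPsi$ is the identity on $A$, this gives
\[
m_L=\deg\bigl(\tPsi,A,\gamma(3s_0)\bigr)=1 .
\]
Fix $\ell$ with $m_{\ell-1}=0$ and $m_\ell=1$. By \eqref{eq:sum}, $\lambda_{\ell-1}+\lambda_\ell=1$.

\emph{Step 4: two cohomology classes.} Let $N=S^{d-1}\times B_1\times[\ell-1,\ell]$, with coordinates $(s,z,t)$. Its boundary is the union of
\[
\partial_1N=\{\|z\|=1\}\qquad\text{and}\qquad\partial_2N=\bigl\{t\in\{\ell-1,\ell\}\bigr\}.
\]
By the K\"unneth formula, $H^d(N,\partial_1N)\cong\Z/2\cong H^d(N,\partial_2N)$, and the cup product of the two generators is nonzero in $H^{2d}(N,\partial N)$. Define $\alpha,\beta:N\to\tM\times\tM$ by
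\[
\alpha(s,z,t)=\bigl(\tG_\ell(s/4),\ \tG_\ell(\gamma(3s+z))\bigr),\qquad
\beta(s,z,t)=\bigl(\tG_t(s/4),\ \tG_t(3s+z)\bigr).
\]
By \eqref{eq:merge} and (ii), $\alpha(\partial_1N)$ misses $\Delta$. The class $\alpha^*u\in H^d(N,\partial_1N)$ takes the value $m_\ell=1$ on $\{s_0\}\times B_1\times\{\ell\}$, so it is the generator.

By \eqref{eq:merge} and (i), at integer times $t$ the set $\tG_t(B_{1/4})$ is disjoint from $\tG_t(\{2\le\|y\|\le4\})$. So $\be(\partial_2N)$ misses $\Delta$, where we write $\be=\beta$. We evaluate $\beta^*u\in H^d(N,\partial_2N)$ on the cylinder $\{z=0\}$. By the same disjointness, the value does not change if we move $s/4$ linearly to $s_0/4$ inside $B_{1/4}$. The cylinder then becomes the lateral boundary of the map
\[
B_3\times[\ell-1,\ell]\to\tM\times\tM,\qquad (y,t)\mapsto\bigl(\tG_t(s_0/4),\ \tG_t(y)\bigr).
\]
The lateral boundary, the top and the bottom are cycles relative to the complement of $\Delta$, and their sum is a boundary. The value of $u$ on the lateral boundary is therefore $\lambda_{\ell-1}+\lambda_\ell=1$. So $\beta^*u$ is also the generator.

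\emph{Step 5: the contradiction.} The classes $\alpha^*u$ and $\beta^*u$ are restrictions of classes in $H^d(N,N\setminus\alpha^{-1}\Delta)$ and $H^d(N,N\setminus\beta^{-1}\Delta)$. If the closed sets $\alpha^{-1}\Delta$ and $\beta^{-1}\Delta$ were disjoint, their cup product would come from $H^{2d}(N,N)=0$. Since the product is nonzero, the two sets share a point $(s,z,t)$. With $x=s/4$ and $y=3s+z$, this means
\[
\tG_\ell(x)=\gamma\,\tG_\ell(y)\qquad\text{and}\qquad\tG_t(x)=\tG_t(y).
\]
It follows that
\[
\tilde d\bigl(\tG_\ell(y),\gamma\,\tG_\ell(y)\bigr)
\le\tilde d\bigl(\tG_\ell(y),\tG_t(y)\bigr)+\tilde d\bigl(\tG_t(x),\tG_\ell(x)\bigr)
<2\delta\le2\inj(M).
\]
So $M$ contains a non-contractible loop of length less than $2\inj(M)$. But such a loop lies in the open geodesic ball of radius $\inj(M)$ about its base point, and this ball is contractible. This contradiction proves the theorem.
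\end{proof}

\end{document}
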